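\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\Leak}{\mathcal{L}}
\newcommand{\Ind}{\mathbf{1}}

\title{Tight Computational Lower Bounds for\\ Drifting Halfspaces with an $\ell_1$-Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Cao, Diakonikolas and Diakonikolas showed that halfspaces with margin $\gamma$ can be tracked efficiently under drift rate $\Delta$, with excess error $\tilde O(\Delta^{1/3}/\gamma)$ under Massart noise and $\tilde O(\Delta^{1/2}\gamma^{-3/2})$ without noise. Their lower bound is $\Delta^{1/3}\gamma^{-1/6}$. Both upper bounds carry over from the Euclidean margin to the $\ell_1$-margin used in boosting and sparse classification. We give matching lower bounds in that setting.

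Under Massart noise, excess error $\Delta^{1/3}\gamma^{-1+\delta}$ is hard for low-degree tests, for every $\delta>0$, once $\Delta$ is below a fixed power of $\gamma$. For learners that reach the features through a weak-learning oracle, both rates are optimal up to logarithms, unconditionally. We also prove a low-degree lower bound of nearly $\Delta^{1/2}\gamma^{-4/3}$ with no label noise, although $\tilde O(\Delta^{1/2}/\gamma)$ is statistically achievable. All these bounds exceed what the sample complexity of the drift-free problem predicts. Our instances use the drift to conceal a signal that stays in the data for a long time.
\end{abstract}

\section{Introduction}

When data come from a slowly changing source, old examples are plentiful but stale, and recent ones are accurate but few. The statistical cost of this conflict has been understood since the 1990s. Its computational cost is much less clear, even for linear classifiers. We work in the following model.

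\begin{definition}[Drifting Margin Halfspaces]\label{def:model}
Let $q\in[2,\infty]$, let $q'$ be its conjugate exponent, and let $\eta\in[0,1/2)$. An \emph{instance} is a sequence of distributions $D^{(t)}$ on $\{x\in\mathbb R^d:\|x\|_q\le1\}\times\{\pm1\}$ with $\dtv(D^{(t)},D^{(t+1)})\le\Delta$. Each $D^{(t)}$ has a target $w$ with $\|w\|_{q'}\le 1$ such that, almost surely,
\[
|w\cdot x|\ge\gamma\qquad\text{and}\qquad \Pr[y\ne\sign(w\cdot x)\mid x]\le\eta .
\]
This is \emph{Massart noise}. It is \emph{random classification noise} (RCN) if the last inequality is an equality. A learner sees one independent example from each $D^{(t)}$, $t<T$, and outputs an arbitrary classifier $h$. It has \emph{excess $\eps$ at time $T$} if, on every instance, $\err^{(T)}(h):=\Pr_{D^{(T)}}[h(x)\ne y]\le\eta+\eps$ with probability at least $9/10$.
\end{definition}

Ma, Cao, Diakonikolas and Diakonikolas \cite{MCDD26} treat $q=2$. They give polynomial-time learners with excess $\tilde O(\Delta^{1/3}/\gamma)$ under Massart noise and $\tilde O(\Delta^{1/2}\gamma^{-3/2})$ when $\eta=0$. They also give a low-degree lower bound of $\Delta^{1/3}\gamma^{-1/6}$ under RCN. This leaves the exponent of the margin open.

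One might expect the upper bounds to be loose. Without drift, $W$ examples let an efficient learner reach excess about $1/(\gamma\sqrt W)$ with noise and $1/(\gamma^2W)$ without. A window of $W$ examples is out of date by $\Delta W$. Balancing these terms suggests the rates
\begin{equation}\label{eq:window}
\Delta^{1/3}\gamma^{-2/3}\quad\text{with noise},\qquad\qquad \Delta^{1/2}\gamma^{-1}\quad\text{without noise}.
\end{equation}
The bounds of \cite{MCDD26} are larger because their analysis charges $\Delta W/\gamma$ for the drift. Their lower bound works by limiting the number of informative examples, and that approach stops at \eqref{eq:window}. We ask whether the extra factor $1/\gamma$ in the drift term is ever necessary.

We show that it is necessary for $q=\infty$, the \emph{$\ell_1$-margin}. If the coordinates are viewed as base classifiers, this is the margin that boosting assumes. The hard instance of \cite{MCDD26} lies on the hypercube and has the same margin, up to constants, for $q=2$ and $q=\infty$. So their lower bound is directly comparable with ours.

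\subsection{Our Results}

Consider a problem of testing $H_0$ against $H_1$ from a sequence of examples. A \emph{column} is the list of values of one coordinate over all rounds. A statistic has \emph{column degree} at most $\ell$ if it is a sum of functions, each depending on the labels and on at most $\ell$ columns. This includes all polynomials of degree $\ell$. Let $\Adv_\ell$ be the supremum of $|\E_{H_1}F-\E_{H_0}F|/\sqrt{\mathbf{Var}_{H_0}F}$ over such statistics $F$.

We call excess $\eps$ \emph{degree-$\ell$ hard} if, for every $T$, there is a testing problem in dimension $\poly(1/\gamma)$ with two properties. First, $\Adv_\ell\le\gamma^{\Omega(1)}$. Second, any learner with excess $\eps$ at time $T$ solves the problem with probability $0.85$, using one run and $\poly(1/\gamma,1/\Delta)$ evaluations of its output. This is the type of evidence given in \cite{MCDD26}. Under the low-degree conjecture it excludes polynomial-time learners, with any polynomial burn-in time.\footnote{A slowly growing number of independent copies raises the success probability to $1-o(1)$ and keeps $\Adv_\ell=o(1)$. The conjecture is a heuristic for natural problems, and some general forms of it are false \cite{BHJK25}. None of our theorems assumes it.}

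\begin{theorem}[Main Result]\label{thm:main}
Fix $\eta\in(0,1/2)$ and $\delta>0$, and let $q=\infty$. There are $c,C>0$ such that, for all sufficiently small $\gamma$ and all $\exp(-\gamma^{-c})\le\Delta\le\gamma^{C}$, excess
\[
\Delta^{1/3}\gamma^{-1+\delta}
\]
under Massart noise is degree-$\gamma^{-2c}$ hard. For fixed finite $q$, the same holds for excess $\Delta^{1/3}\gamma^{-q/(q+4)+\delta}$.
\end{theorem}

The algorithm of \cite{MCDD26}, with exponential weights in place of gradient descent, has excess $\tilde O(\Delta^{1/3}/\gamma)$ for $q=\infty$ (Theorem~\ref{thm:upper}). So both exponents in Theorem~\ref{thm:main} are optimal for the $\ell_1$-margin.

Our second result needs no conjecture to interpret. An \emph{oracle learner} sees the labels but reaches the features only through adaptive queries. A query is an arbitrary real-valued score on columns. The oracle returns the column of highest score together with its index, breaking ties by index. The final classifier may be any function of the returned coordinates. The model covers boosting with any reweighting and aggregation rules, given an exact empirical risk minimizer as the weak learner. It also covers greedily grown decision trees and branching programs. Write
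\[
\mathcal E(\Gamma)=(1-2\eta)\min\big\{1,\ (\eta\Delta/\Gamma)^{1/3}+(\Delta/\Gamma)^{1/2}\big\}.
\]

\begin{theorem}[Oracle Learners]\label{thm:oracle}
There is an absolute constant $c>0$ such that the following holds for $q=\infty$, all $\gamma\le c$, $\eta\in[0,1/2)$, $\Delta\in(0,1)$ and $T\ge1$. Suppose that an oracle learner makes at most $Q\ge1$ queries and that
$d\ge Q\,\big(\log(1/(\gamma\Delta))/(c\gamma^3)\big)^3$.
Then on some instance with RCN its error at time $T$ is at least $\eta+c\,\mathcal E(\gamma^3)$, with probability at least $0.85$.
\end{theorem}

This is $\Omega(\Delta^{1/2}\gamma^{-3/2})$ for $\eta=0$ and $\Omega(\Delta^{1/3}/\gamma)$ for constant $\eta>0$, whenever these quantities are below $1$. Oracle learners attain both rates up to logarithms. Thus, even without noise, a booster that does not search a large part of its base class has constant error at drift $\gamma^3$. Statistically, drift nearly $\gamma^2$ is tolerable.

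The same construction gives a gap when all features are visible.

\begin{theorem}[RCN and the Realizable Case]\label{thm:rcn}
Fix $\eta\in[0,1/2)$ and $\delta\in(0,1/2)$, and let $q=\infty$. There is $c>0$ such that, for all sufficiently small $\gamma$ and all $\Delta\ge\exp(-\gamma^{-\delta/2})$, excess $c\,\mathcal E(\gamma^{8/3-\delta})$ under RCN is degree-$\gamma^{-\delta}$ hard.
\end{theorem}

The table collects the rates for $q=\infty$, omitting logarithms and factors $\gamma^{\delta}$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|cc|cc}
&\multicolumn{2}{c|}{Upper bounds}&\multicolumn{2}{c}{Lower bounds}\\
Noise&unlimited time&polynomial time&low-degree&oracle\\\hline
Massart&$\Delta^{1/2}\gamma^{-1}$&$\Delta^{1/3}\gamma^{-1}$&$\Delta^{1/3}\gamma^{-1}$&$\Delta^{1/3}\gamma^{-1}$\\
RCN&$\Delta^{1/2}\gamma^{-1}$&$\Delta^{1/3}\gamma^{-1}$&$\Delta^{1/3}\gamma^{-8/9}$&$\Delta^{1/3}\gamma^{-1}$\\
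None&$\Delta^{1/2}\gamma^{-1}$&$\Delta^{1/2}\gamma^{-3/2}$&$\Delta^{1/2}\gamma^{-4/3}$&$\Delta^{1/2}\gamma^{-3/2}$
\end{tabular}
\end{center}

We do not determine the Euclidean exponent. For $q=2$ and Massart noise, Theorem~\ref{thm:main} raises it from $1/6$ to nearly $1/3$, and the theorem passes \eqref{eq:window} only for $q>8$. Our results indicate that any polynomial improvement of the Massart bound of \cite{MCDD26} must use a property of the Euclidean norm beyond its regret bound.

\subsection{Related Work}

\paragraph{Learning with Drift}
The statistical rates go back to \cite{HL94,Lon99}. Efficient learners for noiseless halfspaces appear in \cite{HL94,HKY15}. The closest work is \cite{MCDD26}. We take from it the problem, the use of tests on whole trajectories, and the device of growing a minority class gradually. Recent work \cite{DR26} studies a restricted family of optimizers for drifting regression.

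\paragraph{Halfspaces with Label Noise}
Without drift, $\tilde O(1/(\gamma\eps)^2)$ examples suffice for efficient learning under Massart noise \cite{CKST24,DZ24}. Evidence that the factor $1/\eps^2$ is needed was given in \cite{DDKWZ23}. The fact that a mass of order $\gamma$ far from the boundary can offset the examples near it underlies lower bounds for convex surrogates and kernel methods \cite{BLSS12,DLS14}. There the distant points are mislabeled. We borrow this idea, and use drift to make those points correctly labeled in every round.

\paragraph{Lower Bound Techniques}
See \cite{Hop18,KWB19} for the low-degree method. Column degree is a case of coordinate degree \cite{Hop18,Kun24}, and the proof of Lemma~\ref{lem:ld} is a standard second-moment calculation. Matching moments along a hidden sparse direction follows \cite{DKS17}. Random base classifiers are a familiar tool in lower bounds for boosting \cite{Fre95,KL24}. To our knowledge, the rotating sets of Section~\ref{sec:planted} and the staged moment matching of Section~\ref{sec:massart} are new.

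\subsection{Notation}

We put $\beta=1-2\eta$ and $\sign(0)=1$. For a set $S$ of coordinates, $\bar x_S$ is the average and $\chi_S(x)$ is the product of the $x_i$ with $i\in S$. For a finitely supported signed measure $\pi$, we write $|\pi|$ for its pointwise absolute value and $\|\pi\|$ for the total mass of $|\pi|$. The notation $\tilde O$ hides powers of $\log(d/(\gamma\Delta))$ and constants depending on $\eta$.

\section{Statistical and Algorithmic Baselines}\label{sec:upper}

The following bounds adapt known arguments to the $\ell_1$-margin. They are used only for comparison with the lower bounds, and are proved in Appendix~\ref{app:upper}.

\begin{theorem}[Upper Bounds]\label{thm:upper}
Let $q=\infty$, and let $T$ exceed a suitable polynomial in $1/\gamma$ and $1/\Delta$.
\begin{enumerate}[label=(\alph*),nosep]
\item Under Massart noise, some learner has excess $\tilde O(\Delta^{1/2}/\gamma)$.
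\item Under Massart noise, a polynomial-time learner has excess $\tilde O(\Delta^{1/3}/\gamma)$.
\item A polynomial-time oracle learner with $\poly(1/\gamma,1/\Delta)$ queries has excess $\tilde O(\Delta^{1/3}/\gamma)$ under RCN, and excess $\tilde O(\Delta^{1/2}\gamma^{-3/2})$ when $\eta=0$.
\end{enumerate}
\end{theorem}

\section{Planted Trajectories}\label{sec:planted}

We first describe the idea behind both constructions. A negative class of mass $\eps$ is marked by a bias of about $-\gamma$ on a secret set $U$ of coordinates. To erase the correlation between $U$ and the label, we add negative \emph{outliers} of mass $\rho\approx\gamma\eps$ with a large positive bias on $U$. These lie on the wrong side of the halfspace defined by $U$. So we also give them a negative bias on a second secret set $V$, and include $V$ in the target. Now $V$ is correlated with the label. But only the outliers depend on $V$, so it can be replaced by a fresh set every $L\approx\rho/\Delta$ rounds.

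With noise, a column of $V$ has bias about $\rho$ for $L$ rounds. This goes unnoticed if $L\rho^2\lesssim1$, that is, if $\eps\lesssim\Delta^{1/3}/\gamma$. Without noise, it has bias about $\gamma$ on $\eps L$ negative examples, and the condition becomes $\eps\lesssim\Delta^{1/2}\gamma^{-3/2}$.

\paragraph{Coordinates}
Fix $\sigma\in(0,1/4]$ and positive integers $k,L,M$ and $J\ge2$. Put $G=(J+1)k$ and $d=1+GM$. Examples lie in $\{\pm1\}^d$ and are rescaled by $d^{-1/q}$ before a learner sees them. One coordinate always equals $1$. The others form $G$ \emph{groups} of size $M$. The \emph{secret} $\omega$ picks a uniformly random coordinate $\omega(g)$ from each group $g$, independently. The first $k$ picks form $U$, and the remaining picks form $V_1,\dots,V_J$, each of size $k$. We identify a set of secret coordinates with its set of groups.

For $z\in[-1,1]$, let $\mu_z$ be the product distribution with mean $z$ on $U$ and mean $0$ on all other nonconstant coordinates. Let $\mu_z^j$ be the same distribution, except with mean $-z$ on $V_j$.

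\paragraph{Schedule}
The rounds are $1\le t<T+L$. Put $n=(J-1)L$ and $r_t=\min\{n,\max\{0,t-T+n\}\}$. Define
\[
\tau_t=\frac{r_t}{n},\qquad \theta_{j,t}=\max\Big\{0,\,1-\Big|\frac{r_t}{L}-j+1\Big|\Big\},\qquad \tilde\mu_{z,t}=\sum_{j=1}^J\theta_{j,t}\,\mu_z^j .
\]
So $\tau_t$ rises from $0$ to $1$ over the $n$ rounds before $T$, and fewer than $n+L$ rounds have $\tau_t>0$. The weights $\theta_{j,t}$ sum to $1$, and $\dtv(\tilde\mu_{z,t},\tilde\mu_{z,t+1})\le1/L$. Call $V_j$ \emph{active} in round $t$ if $\tau_t\theta_{j,t}>0$. At most two sets are active at once, and each is active in at most $2L$ rounds. When $\tau_t>0$, the target will be the sign of
\[
f_t(x)=2\sigma+\bar x_U+2\sum_{V_j\text{ active}}\bar x_{V_j}.
\]

\begin{fact}\label{fact:margin}
Let $\zeta=6e^{-k\sigma^2/50}$ and suppose $\tau_t>0$. Under $\mu_z$ with $z\ge0$, we have $f_t\ge\sigma$. Under $\mu_{-4\sigma}$, and under $\tilde\mu_{z,t}$ with $z\ge4\sigma$, we have $f_t\le-\sigma$. Each statement fails with probability at most $\zeta$.
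\end{fact}
\begin{proof}
The mean of $f_t$ is $2\sigma+z$ under $\mu_z$, and $2\sigma-z$ under $\mu^j_z$ if $V_j$ is active. By Hoeffding's inequality, with probability at least $1-\zeta$ each of the at most three averages is within $\sigma/5$ of its mean.
\end{proof}

\begin{definition}[Planted Trajectory]\label{def:planted}
A planted trajectory assigns to each secret and each round a law $P_t$ of a triple $(x,y^*,y)$, with $P_t=P_T$ for $t\ge T$, such that:
\begin{enumerate}[label=(\roman*),nosep]
\item The joint law of $y^*$, $y$ and $(x_{\omega(g)})_g$ does not depend on $\omega$. The other nonconstant coordinates are uniform signs, independent of these and of each other.
\item $\Pr[y\ne y^*\mid x,y^*]\le\eta$ and $\dtv(P_t,P_{t+1})\le\Delta/2$.
\item If $\tau_t=0$ then $y^*=1$. Otherwise $\Pr[y^*f_t(x)<\sigma]\le2\zeta$.
\item $200\zeta\le\min\{\Delta,1/(n+L)\}$.
\end{enumerate}
In its testing problem only the pairs $(x,y)$ are observed. Under $H_1$, we draw $\omega$ and then independent examples from the $P_t$. Under $H_0$, the labels have the same law, and all nonconstant coordinates are uniform signs independent of everything else.
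\end{definition}

The \emph{cleaned} trajectory is obtained by conditioning $P_t$ on $y^*f_t(x)\ge\sigma$ whenever $\tau_t>0$. The next two lemmas are routine and are proved in Appendix~\ref{app:planted}.

\begin{lemma}[Validity]\label{lem:valid}
For each $\omega$, the cleaned trajectory is an instance with drift $\Delta$ and margin at least $\sigma d^{-1/q}/(2\sigma+5k^{-1/q})$. For $q=\infty$ this margin is at least $\sigma/6$. Cleaning changes the law of the whole sequence by at most $1/100$ in total variation.
\end{lemma}

\begin{lemma}[From Learning to Testing]\label{lem:test}
Let $p=\Pr_{P_T}[y=-1]$. Suppose that $\eta<p\le1/2$ and $L(p-\eta)^2\ge1600p$. Then a learner with excess $(p-\eta)/2$ at time $T$ gives a test that is correct with probability at least $0.85$ under each hypothesis. The test evaluates the learned classifier $L$ times.
\end{lemma}

Both kinds of hardness follow from a bound on what a few secret columns reveal.

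\begin{definition}[Leakage]
For sets $S,A$ of secret coordinates, let
\[
\kappa_t(S)=\E_{P_t}\big[\E[\chi_S\mid y]^2\big]=\sum_{v:\,\Pr[y=v]>0}\frac{\E[\chi_S\Ind\{y=v\}]^2}{\Pr[y=v]},\qquad
\Leak(A)=\sum_t\sum_{\emptyset\ne S\subseteq A}\kappa_t(S).
\]
The trajectory is \emph{$\ell$-hidden} if $\Leak(A)\le|A|$ whenever $|A|\le\ell$.
\end{definition}

\begin{lemma}\label{lem:ld}
An $\ell$-hidden trajectory has $\Adv_\ell^2\le\exp(eG/M)-1$.
\end{lemma}
\begin{proof}
Let $\mathbf y$ be the sequence of labels. Under $H_0$, functions of the form $\phi(\mathbf y)\prod_t\chi_{R_t}(x^{(t)})$ are orthogonal for distinct tuples $(R_t)$ of sets of nonconstant coordinates. Those with $|\bigcup_tR_t|\le\ell$ span the statistics of column degree at most $\ell$. By Cauchy--Schwarz, $\Adv_\ell$ is at most the norm of the projection of $\Lambda-1$ onto this span, where
\[
\Lambda=\E_\omega\prod_t\sum_{S\subseteq[G]}\E_{P_t}\big[\chi_S\mid y=y^{(t)}\big]\,\chi_{\omega(S)}(x^{(t)})
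\]
is the likelihood ratio. A tuple $(S_t)$ of sets of groups with union $A$ gives $M^{|A|}$ distinct tuples $(\omega(S_t))$, each with probability $M^{-|A|}$. The labels are independent across rounds and $\kappa_t(\emptyset)=1$. Hence
\[
\Adv_\ell^2\le\sum_{1\le|A|\le\ell}M^{-|A|}\sum_{(S_t):\,\bigcup S_t=A}\ \prod_t\kappa_t(S_t)
\le\sum_{1\le|A|\le\ell}M^{-|A|}e^{\Leak(A)}\le\Big(1+\frac eM\Big)^G-1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:or}
Suppose that the trajectory is $1$-hidden and that an oracle learner makes at most $Q\le M/(400G^2)$ queries. Under $H_1$, with probability at least $9/10$, no secret coordinate is ever returned.
\end{lemma}
\begin{proof}
Fix the learner's random bits, and let $X$ be the data matrix. Form $X^0$ by replacing all secret columns with fresh uniform signs. Form $X^g$ from $X^0$ by restoring the column $\omega(g)$. Run the learner on each of these matrices with the same labels.

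The pair $(X^0,\mathbf y)$ is independent of $\omega$. So the run on $X^0$ returns a secret index with probability at most $Q/M$. The law of $(X^g,\mathbf y,\omega)$ has a density with respect to that of $(X^0,\mathbf y,\omega)$, with second moment at most $\prod_t(1+\kappa_t(\{g\}))\le e$. By Cauchy--Schwarz, the run on $X^g$ returns $\omega(g)$ with probability at most $\sqrt{eQ/M}$. These $G+1$ events have total probability at most $Q/M+G\sqrt{eQ/M}<1/10$. Assume that none occurs.

We show by induction that all the runs, including the one on $X$, receive the same answers. If they agree so far, they ask the same next query. Let $i$ be the answer on $X^0$, which is not secret. The answer on $X^g$ is not $\omega(g)$, and all other columns of $X^g$ equal those of $X^0$. So this answer is also $i$, and column $i$ beats the true column $\omega(g)$. This holds for every $g$, so $i$ is the answer on $X$.
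\end{proof}

\section{Hardness for RCN and the Realizable Case}\label{sec:rcn}

In this section we prove Theorems~\ref{thm:oracle} and~\ref{thm:rcn}.

\begin{definition}[Hard Instance for RCN]\label{def:rcn}
Let $\sigma=6\gamma$, $4\sigma\le s\le1$ and $\eps\le1/2$. Put $\rho=4\sigma\eps/(s+4\sigma)$ and assume $\rho\ge\Delta$. Let
\[
L=\lceil4\rho/\Delta\rceil,\qquad J=1+\lceil\eps/\rho\rceil,\qquad k=\lceil50\sigma^{-2}\ln(10^4/\Delta)\rceil .
\]
In round $t$, draw $(x,y^*)$ from
\[
(1-\tau_t\eps)\,\mu_0\otimes\delta_{+1}\ +\ \tau_t\big((\eps-\rho)\,\mu_{-4\sigma}+\rho\,\tilde\mu_{s,t}\big)\otimes\delta_{-1},
\]
where $\delta_{\pm1}$ is a point mass. Obtain $y$ by flipping $y^*$ independently with probability $\eta$.
\end{definition}

We have $L\le5\rho/\Delta$ and $4\eps/\Delta\le n\le n+L\le15\eps/\Delta$. The drift per round is at most $\eps/n+\rho/L\le\Delta/2$. Also $200\zeta\le0.12\Delta$. With Fact~\ref{fact:margin}, this shows that we have a planted trajectory. Cleaning preserves RCN, since the flips are independent of $(x,y^*)$.

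\begin{lemma}\label{lem:leak1}
There is an absolute constant $C_0$ such that, whenever $|A|s^2\le1$,
\[
\Leak(A)\le C_0|A|\cdot\frac{\eps^3}{(\eta+\eps)\Delta}\Big(\frac{\sigma^3}{s}+(|A|-1)\,\sigma^2s^2\Big).
\]
\end{lemma}
\begin{proof}
Let $S\ne\emptyset$. Then $\E[\chi_S\Ind\{y^*=1\}]=0$. Put $m_t(S)=\E[\chi_S\Ind\{y^*=-1\}]$. The choice of $\rho$ gives $4\sigma(\eps-\rho)=\rho s$. Therefore $|m_t(S)|\le2\tau_t\rho s^{|S|}$, and $m_t(S)=0$ if $S$ is a single element of $U$. Also $m_t(S)=0$ if $S$ meets an inactive $V_j$. Both labels have probability at least $(\eta+\tau_t\eps)/2$. So for $\tau_t>0$,
\[
\kappa_t(S)\le\frac{4m_t(S)^2}{\eta+\tau_t\eps}\le\frac{16\rho^2s^{2|S|}}{\eta+\eps}.
\]
Note that $(1+s^2)^{|A|}\le e$. The sum of $s^{2|S|}$ over the sets $S\subseteq A$ that contain a given element of $V_j$ is at most $es^2$. These sets contribute in at most $2L\le10\rho/\Delta$ rounds. The same sum over the sets $S\subseteq A\cap U$ with $|S|\ge2$ is at most $e\binom{|A|}2s^4$. These contribute in at most $15\eps/\Delta$ rounds. Hence
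\[
\Leak(A)\le\frac{16e\rho^2}{(\eta+\eps)\Delta}\Big(10|A|\rho s^2+15\binom{|A|}{2}\eps s^4\Big),
\]
and the lemma follows from $\rho\le4\sigma\eps/s$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:oracle} and~\ref{thm:rcn}]
Use the parameters
\[
(\ell,s,\Gamma)=(1,\,1,\,\gamma^3)\quad\text{for Theorem~\ref{thm:oracle}},\qquad
(\ell,s,\Gamma)=(\gamma^{-\delta},\,\sigma^{1/3}\gamma^{\delta},\,\gamma^{8/3-\delta})\quad\text{for Theorem~\ref{thm:rcn}}.
\]
In both cases $4\sigma\le s$ and $\ell s^2\le1$ for small $\gamma$. For $|A|\le\ell$, the last factor in Lemma~\ref{lem:leak1} is $O(\Gamma)$. We may assume $\Delta\le\Gamma$, because lowering $\Delta$ to $\Gamma$ does not change $\mathcal E(\Gamma)$.

Let $\eps=c_0\mathcal E(\Gamma)/\beta$ for a small absolute constant $c_0$. Then $\eps$ lies between $c_0$ and $2c_0$ times $\max\{(\eta\Delta/\Gamma)^{1/3},(\Delta/\Gamma)^{1/2}\}$, so
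\begin{equation}\label{eq:eps}
\frac{c_0^3}{2}\cdot\frac\Delta\Gamma\ \le\ \frac{\eps^3}{\eta+\eps}\ \le\ 4c_0^2\cdot\frac\Delta\Gamma .
\end{equation}
Since $\Delta\le\Gamma\le\gamma^2$, we have $\rho\ge2\sigma\eps\ge12c_0\sqrt\Delta\ge\Delta$ for small $\gamma$, as Definition~\ref{def:rcn} requires. By Lemma~\ref{lem:leak1} and \eqref{eq:eps}, the trajectory is $\ell$-hidden if $c_0$ is small enough. Finally, $G=O(\gamma^{-3}\log(1/\Delta))$.

For Theorem~\ref{thm:oracle}, take $M=\lfloor(d-1)/G\rfloor$ and set any unused coordinates to zero. The assumption on $d$ gives $Q\le M/(400G^2)$. By Lemmas~\ref{lem:valid} and~\ref{lem:or}, with probability at least $0.89$ the classifier learned from the cleaned trajectory uses no secret coordinate. Its prediction is then independent of $y^*$ under $P_T$, so it differs from $y^*$ with probability at least $\eps$. After cleaning, this probability is at least $\eps-2\zeta\ge\eps/2$. The error is therefore at least $\eta+\beta\eps/2$. By averaging, the same holds for some fixed secret.

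For Theorem~\ref{thm:rcn}, take $M=\lceil G/\gamma\rceil$, so that $d=\poly(1/\gamma)$. Lemma~\ref{lem:ld} gives $\Adv_\ell^2=O(\gamma)$. We have $p=\eta+\beta\eps$ and $L\ge8\sigma\eps/\Delta$. By \eqref{eq:eps}, $L(p-\eta)^2/p=\Omega(\beta^2\gamma/\Gamma)$, which tends to infinity as $\gamma\to0$. So Lemma~\ref{lem:test} applies to every learner with excess $\beta\eps/2$.
\end{proof}

\section{Tight Low-Degree Hardness under Massart Noise}\label{sec:massart}

The previous instance loses a power of $\gamma$ because the outliers correlate pairs of columns in $U$. To prove Theorem~\ref{thm:main} we cancel any constant number of moments.

For the labels, Massart noise makes this possible, since noiseless positive examples can offset negative ones. The marginal of $x$ is the harder part. The moments of the outliers can be offset only by moving a much larger mass near $\bar x_U=0$. At drift rate $\Delta$ this takes so long that the first unmatched moment would be detected in the meantime. We therefore work in stages. Each stage places mass at one bias scale, and offsets its moments using mass that an earlier stage placed at a smaller scale. Earlier stages last longer, but they match more moments.

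\paragraph{Parameters}
Fix an integer $b\ge3$ and let $s>0$ be sufficiently small. In this section, constants and the required smallness of $s$ depend only on $\eta$ and $b$. Put
\[
\sigma=s^b,\qquad k=\lceil s^{-2b-1}\rceil,\qquad \rho=\Delta^{1/3},\qquad \eps=\rho s/\sigma,\qquad \ell=s^{-1/2}.
\]
Let $I=\lceil\log_2(2b+2)\rceil$. Define scales $a_i$, exponents $u_i$, moment counts $K_i$ and masses $m_i$ by
\begin{gather*}
a_0=a_1=s,\qquad u_0=u_1=b,\qquad K_i=6u_i+2,\qquad m_i=\rho s^{-u_i},\\
a_{i+1}=a_i^2,\qquad u_{i+1}=u_i+2^{i-1}K_i\qquad(1\le i\le I).
\end{gather*}
The numbers $u_i$ and $K_i$ are constants. We have $a_{I+1}=s^{2^I}\le1/k$, $m_1=m_0$, and $m_{i+1}=m_ia_i^{-K_i}$ for $i\ge1$. We assume that
\begin{equation}\label{eq:range}
\exp(-s^{-1/4})\le\Delta\le s^{3u_{I+1}+3}.
\end{equation}
In particular, every $m_i$ is at most $s$.

\begin{fact}[Interpolation]\label{fact:interp}
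Let $0<a'\le a$, and let $\pi$ be a finitely supported measure on $[-a,a]$. For every $K\ge1$ there is a finitely supported signed measure $\pi'$ on $(0,a']$ with the same moments of orders $0,\dots,K-1$ and with $\|\pi'\|\le(2Ka/a')^{K-1}\|\pi\|$.
\end{fact}
\begin{proof}
Let $p_z$ be the Lagrange basis polynomials for the nodes $a'/K,2a'/K,\dots,a'$, and put $\pi'(z)=\int p_z\,d\pi$. On $[-a,a]$ we have $|p_z|\le(2Ka/a')^{K-1}$.
\end{proof}

\paragraph{Matching the Label Moments}
Let $Z=\{-4\sigma\}\cup\{is/K_0:1\le i<K_0\}$. For $z\in Z$, let $\lambda_z=\prod_{z'\in Z\setminus\{z\}}z'/(z'-z)$ be the value at $0$ of its Lagrange polynomial. Then
\begin{equation}\label{eq:lagrange}
\sum_{z\in Z}\lambda_zz^j=\Ind\{j=0\}\qquad(0\le j<K_0).
\end{equation}
Every factor of $\lambda_{-4\sigma}$ lies in $(0,1)$, so $\lambda_{-4\sigma}\in(0,1)$. For $z>0$, the factor with $z'=-4\sigma$ is $O(\sigma/s)$ and the other factors are constants. So $|\lambda_z|=O(\sigma/s)$. Define labels and masses
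\[
y_z=-\sign(\lambda_z),\qquad \pi_0(z)=\frac{\eps\lambda_z}{\beta-y_z}>0 .
\]
Then $y_{-4\sigma}=-1$, $\|\pi_0\|=O(\eps)$, and $\pi_0(z)=O(\rho)$ for $z>0$. The \emph{outlier nodes} are the $z>0$ with $y_z=-1$.

\paragraph{Matching the Marginal Moments}
For $i=0,\dots,I$, apply Fact~\ref{fact:interp} to $\pi_i$ with $(a,a',K)=(a_i,a_{i+1},K_i)$. Call the result $\pi_i'$, and put $\pi_{i+1}=|\pi_i'|$. For $i\ge1$, the measure $\pi_i$ is supported on $(0,a_i]$. We claim that
\begin{equation}\label{eq:mass}
\|\pi_i\|\le m_i\qquad(0\le i\le I+1).
\end{equation}
Indeed, $\|\pi_0\|$ and $\|\pi_1\|$ are $O(\eps)=O(sm_0)$. For $i\ge1$ and small $s$, induction gives $\|\pi_{i+1}\|\le(2K_i/a_i)^{K_i-1}m_i\le a_i^{-K_i}m_i=m_{i+1}$.

For a signed measure $\pi$, write $\mu[\pi]=\sum_z\pi(z)\mu_z$.

\begin{definition}[Hard Instance for Massart Noise]\label{def:massart}
Let $J=1+\lceil s/\sigma\rceil$ and $L=\lceil C_1\rho/\Delta\rceil$, for a large constant $C_1$. Put $\tau_{0,t}=\tau_t$. For $1\le i\le I$, let $\tau_{i,t}$ rise linearly from $0$ to $1$ over $n_i=\lceil2m_{i+1}/\Delta\rceil$ steps, reaching $1$ just as $\tau_{i-1,t}$ starts to rise. It is constant before and after. Rounds $t<1$ are discarded. Let
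\[
B_t=\mu_0+\sum_{i=1}^I\tau_{i,t}\,\mu[\pi_i]-\sum_{i=0}^I\tau_{i,t}\,\mu[\pi_i'].
\]
The law $P_t$ is the sum of the following parts.
\begin{enumerate}[nosep]
\item A part with $x$-marginal $B_t$. Here $y^*=1$, and $y$ is flipped independently with probability $\eta$.
\item For each $z\in Z$, a part of mass $\tau_t\pi_0(z)$ with $y=y^*=y_z$. Here $x\sim\tilde\mu_{z,t}$ if $z$ is an outlier node, and $x\sim\mu_z$ otherwise.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:planted2}
Definition~\ref{def:massart} gives a planted trajectory with $\Pr_{P_t}[y=-1]=\eta+\tau_t\eps/2$.
\end{lemma}
\begin{proof}
The total mass is $1$ because $\pi_i$ and $\pi_i'$ have the same zeroth moment. To see that $B_t\ge0$, write
\[
B_t=\big(\mu_0-\tau_{I,t}\,\mu[\pi_I']\big)+\sum_{i=1}^I\mu\big[\tau_{i,t}\pi_i-\tau_{i-1,t}\pi_{i-1}'\big].
\]
Each term of the sum is nonnegative, since $\tau_{i,t}\ge\tau_{i-1,t}$ and $\pi_i=|\pi'_{i-1}|$. For $0<z\le a_{I+1}\le1/k$ we have $\mu_z\le(1+z)^k\mu_0\le e\mu_0$ pointwise. So the first term is at least $(1-em_{I+1})\mu_0\ge0$.

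Property (i) and the noise bound hold by construction. At most one level $\tau_{i,t}$ changes in each step. For $i\ge1$, the drift in such a step is at most $(m_i+m_{i+1})/(2n_i)\le\Delta/2$. For $i=0$ it is $O(\eps/n+\rho/L)=O(\rho/L)$, because only the outlier nodes involve the sets $V_j$. This is at most $\Delta/2$ if $C_1$ is large. This proves (ii).

For (iii), note that $B_t\le\mu_0+2\sum_{i=1}^{I+1}\mu[\pi_i]$. The right side is a combination of measures $\mu_z$ with $z\ge0$, of total mass $1+O(s)$. The other parts have mass $O(s)$, and the outlier nodes are at least $s/K_0\ge4\sigma$. So Fact~\ref{fact:margin} gives (iii). Property (iv) follows from \eqref{eq:range}, since $\zeta\le6e^{-1/(50s)}$ and $n+L=O(\eps/\Delta)\le1/\Delta$.

Finally, $\E[y-\beta]=\tau_t\sum_z\pi_0(z)(y_z-\beta)=-\tau_t\eps$ by \eqref{eq:lagrange}.
\end{proof}

\begin{lemma}\label{lem:leak2}
The trajectory of Definition~\ref{def:massart} is $\ell$-hidden.
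\end{lemma}
\begin{proof}
Let $1\le|A|\le\ell$. Both labels have probability $\Omega(1)$, so
\[
\kappa_t(S)=O\big(\E[\chi_S]^2+\E[(y-\beta)\chi_S]^2\big).
\]

\emph{Case 1: $S$ contains an element of some $V_j$.} Only the outlier nodes contribute to the two expectations, and only while $V_j$ is active. So $\kappa_t(S)=O(\rho^2s^{2|S|})$ in at most $2L$ rounds, and $\kappa_t(S)=0$ in the others. The sets $S\subseteq A$ that contain a given such element therefore contribute
\[
O\big(L\rho^2s^2(1+s^2)^{\ell}\big)=O(s^2),
\]
where we used $L\rho^2=O(\rho^3/\Delta)=O(1)$. This case contributes $O(s^2|A|)$ to $\Leak(A)$.

\emph{Case 2: $S\subseteq U$, with $|S|=j\ge1$.} Under both $\mu_z$ and $\tilde\mu_{z,t}$, the mean of $\chi_S$ is $z^j$. Hence
\[
\E[\chi_S]=\sum_{i=0}^I\tau_{i,t}\int z^j\,d(\pi_i-\pi_i'),\qquad
\E[(y-\beta)\chi_S]=-\tau_{0,t}\,\eps\sum_{z\in Z}\lambda_zz^j .
\]
The $i$th integral vanishes for $j<K_i$. For $j\ge K_i$, by \eqref{eq:mass}, its absolute value is at most
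\[
m_ia_i^j+m_{i+1}a_{i+1}^j\le2m_ia_i^j .
\]
For $i=0$ this is an equality, and for $i\ge1$ it holds because $m_{i+1}a_{i+1}^j=m_ia_i^{2j-K_i}$. The second expectation vanishes for $j<K_0$ by \eqref{eq:lagrange}, and otherwise is at most $\tau_{0,t}m_0a_0^j$ in absolute value. Since $I$ is a constant,
\[
\kappa_t(S)\le O(1)\sum_{i=0}^I\Ind\{\tau_{i,t}>0,\ j\ge K_i\}\,m_i^2a_i^{2j}.
\]
The number of rounds with $\tau_{i,t}>0$ is at most $L+n+n_1+\dots+n_i=O(m_{i+1}/\Delta)$. The set $A$ has at most $\ell^j$ subsets of size $j$. We also have $m_{i+1}\le m_ia_i^{-K_i}$ and $\ell a_i\le s^{1/2}$. So the $i$th term contributes at most
\[
O\Big(\frac{m_{i+1}m_i^2}{\Delta}\sum_{j\ge K_i}(\ell a_i^2)^j\Big)
=O\Big(\frac{m_i^3}{\Delta}\,(\ell a_i)^{K_i}\Big)
=O\big(s^{-3u_i+K_i/2}\big)=O(s).
\]
Together, the two cases give $\Leak(A)=O(s|A|)\le|A|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
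Put $\alpha=b(1+4/q)+1$, with $4/q=0$ if $q=\infty$. Choose $b$ so large that $(b-2)/\alpha\ge1/(1+4/q)-\delta$. Given $\gamma$, let $s=\gamma^{1/\alpha}$. With $c=1/(4\alpha)$ and $C=(3u_{I+1}+3)/\alpha$, the assumed range of $\Delta$ is \eqref{eq:range}, and $\ell=\gamma^{-2c}$.

Take $M=\lceil G/s\rceil$. Lemmas~\ref{lem:ld} and~\ref{lem:leak2} give $\Adv_\ell^2=O(s)$.

Next we check the margin. We have $G=O(\sigma^{-3})$, so $d=O(\sigma^{-6}/s)=\poly(1/\gamma)$ and $d/k=O(\sigma^{-4})$. Since $q\ge2$, we also have $\sigma=O(s^{-1/2}k^{-1/q})$. By Lemma~\ref{lem:valid}, the margin is
\[
\Omega\big(\sigma s^{1/2}(k/d)^{1/q}\big)=\Omega\big(\sigma^{1+4/q}s^{1/2}\big),
\]
which is at least $s^\alpha=\gamma$ for small $s$.

Finally, $p=\eta+\eps/2$ by Lemma~\ref{lem:planted2}, and $L\eps^2\ge(s/\sigma)^2\to\infty$. So Lemma~\ref{lem:test} applies to every learner with excess $\eps/4$. For small $s$,
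\[
\eps/4\ \ge\ \Delta^{1/3}s^{2-b}\ =\ \Delta^{1/3}\gamma^{-(b-2)/\alpha},
\]
and the theorem follows from the choice of $b$.
\end{proof}

\section{Conclusion}

Drift harms an efficient learner in two ways. It limits the number of relevant examples. It also lets a small, frequently replaced part of the distribution mask the rest. For the $\ell_1$-margin, the second effect accounts for the entire extra dependence on $\gamma$ in the rates of \cite{MCDD26}. We have shown this for low-degree tests under Massart noise, and for oracle learners with or without noise.

Our low-degree exponents for RCN and for the realizable case, $8/9$ and $4/3$, fall short of the upper bounds $1$ and $3/2$. The obstacle is the correlation between pairs of columns, and we do not know whether an algorithm can exploit it in general. Also, Theorem~\ref{thm:main} concerns the error at a prescribed time, as do the guarantees of \cite{MCDD26}, and it needs $\Delta\le\gamma^C$. We do not know whether it holds for the time-averaged error, or for $\Delta$ close to $\gamma^3$.

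\appendix

\section{Omitted Proofs from Section~\ref{sec:upper}}\label{app:upper}

Let $w^*$ be the target at time $T$. We use three standard tools.
\begin{itemize}[nosep]
\item \emph{Sampling} \cite{SFBL98}. Let $\mathcal M_N$ be the class of signs of sums of $N$ signed coordinates, so $|\mathcal M_N|\le(2d)^N$. Given $v$ with $\|v\|_1\le1$, draw $N$ signed coordinates in proportion to $|v_i|$. If $|v\cdot x|\ge\theta$, the resulting vote differs from $\sign(v\cdot x)$ with probability at most $e^{-N\theta^2/2}$.
\item \emph{Exponential weights} \cite{CL06}. On $W$ linear losses with $\ell_\infty$-norm at most $B$, its regret against the unit $\ell_1$-ball is $O(B\sqrt{W\log(2d)})$.
\item \emph{Frank--Wolfe} \cite{Jag13}. It minimizes a convex function that is $1$-smooth in $\ell_1$, over the $\ell_1$-ball of radius $R$, to accuracy $\xi$ in $O(R^2/\xi)$ steps. Each step needs only a coordinate of the gradient with largest absolute value.
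\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Let $N=\lceil2\gamma^{-2}\ln(1/\Delta)\rceil$. By sampling, some $h^*\in\mathcal M_N$ differs from the target on $D^{(T)}$-mass at most $\Delta$. Minimize the empirical error over $\mathcal M_N$ on the last $W$ rounds. Suppose that $\err^{(T)}(h)$ exceeds the error of the target by $\xi$. Under $D^{(T)}$, the variable $\Ind\{h(x)\ne y\}-\Ind\{h^*(x)\ne y\}$ has mean at least $\xi-\Delta$ and second moment at most $\xi/\beta+\Delta$. Within the window, both quantities change by at most $2\Delta W$. By Bernstein's inequality and a union bound, with probability $9/10$ the minimizer has $\xi=O(\Delta W+N\log(2d)/(\beta W))$. Take $W=\lceil\sqrt{N/\Delta}\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Following \cite{MCDD26} (see also \cite{CKST24,DZ24}), let
\[
g(w;x,y)=\frac{(\beta\,\sign(w\cdot x)-y)\,x}{\max\{|w\cdot x|,\gamma\}}.
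\]
Fix $x$. Put $a=w\cdot x$, $a^*=w^*\cdot x$ and $\beta_x=|\E_{D^{(T)}}[y\mid x]|\ge\beta$. If $a$ and $a^*$ have the same sign, then
\[
\E[g\cdot(w-w^*)\mid x]=(\beta-\beta_x)\frac{|a|-|a^*|}{\max\{|a|,\gamma\}}\ge\beta-\beta_x .
\]
Otherwise this expectation equals $(\beta+\beta_x)(|a|+|a^*|)/\max\{|a|,\gamma\}\ge\beta+\beta_x$. In both cases the lower bound equals $2(\Pr[\sign(a)\ne y\mid x]-\eta)$. Hence $\E_{D^{(T)}}[g\cdot(w-w^*)]\ge2(\err^{(T)}(w)-\eta)$.

Run exponential weights with these loss vectors on the first half of the last $2W$ rounds. We have $\|g\|_\infty\le2/\gamma$ and $|g\cdot(w-w^*)|\le4/\gamma$. So replacing $D^{(T)}$ by $D^{(t)}$ changes the expectation by $O(\Delta W/\gamma)$. By the regret bound and Azuma's inequality, with probability $0.95$ some iterate has error at most $\eta+O(\sqrt{\log(2d)/W}+\Delta W)/\gamma$. Select the iterate with the fewest mistakes on the second half. With probability $0.95$, this adds $O(\sqrt{\log(2W)/W}+\Delta W)$. Take $W=\lceil\Delta^{-2/3}\rceil$.
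\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(c)]
Let $\psi(a)=\ln(1+e^{-a})$, and let $\tilde\psi(a)=\psi(a)-\eta a/\beta$ be its noise-corrected version \cite{NDRT13}. Put $R=\ln(e/\Delta)/\gamma$. Use Frank--Wolfe, started at $0$, to minimize the average of $\tilde\psi(y\,v\cdot x)$ on the last $W$ rounds over $\|v\|_1\le R$, to accuracy $1/W$. The gradient is a weighted sum of the examples, so each step is one oracle query.

Under RCN, the identity $\psi(-a)-\psi(a)=a$ shows that the risk under $D^{(T)}$ equals $\E[\psi(\sign(w^*\cdot x)\,v\cdot x)]$. This is at most $\Delta$ at $v=Rw^*$. It is always at least $\ln2$ times the probability of disagreeing with the target. By symmetrization and contraction, with probability $9/10$ the empirical risk is uniformly within $\tilde O(R/\sqrt W+R\Delta W)$ of this risk. Take $W=\lceil\Delta^{-2/3}\rceil$.

For $\eta=0$, take $W=\lceil\sqrt{R/\Delta}\rceil$. By Markov's inequality, with probability $0.95$ at most $20\Delta W^2=O(R)$ examples violate $y\,w^*\cdot x\ge\gamma$. Then $Rw^*$ has total loss $O(R^2)$, and so does the computed vector $v$. Hence $y\,v\cdot x\ge1$ on all but $O(R^2)$ examples. Sample a vote of size $N=O(R^2\log W)$ from $v$ and output it. With probability $0.99$ it makes $O(R^2)$ mistakes on the window. By the multiplicative Chernoff bound and a union bound over $\mathcal M_N$, with probability $0.99$ every such vote has error $O(N\log(2d)/W+\Delta W)=\tilde O(\Delta^{1/2}\gamma^{-3/2})$ under $D^{(T)}$.
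\end{proof}

\section{Omitted Proofs from Section~\ref{sec:planted}}\label{app:planted}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
If $\tau_t=0$, the constant coordinate is a target with margin $d^{-1/q}$, which exceeds the stated bound. If $\tau_t>0$, then after conditioning we have $y^*=\sign f_t(x)$ and $|f_t(x)|\ge\sigma$. The coefficient vector of $f_t$ has $\ell_{q'}$-norm at most $2\sigma+5k^{-1/q}$, and $\|x\|_q=d^{1/q}$ before rescaling. This gives the margin. The conditioning event depends only on $(x,y^*)$, so the noise bound is preserved.

Each law moves by at most $2\zeta$ in total variation. So the drift is at most $\Delta/2+4\zeta\le\Delta$, and the law of the whole sequence moves by at most $2\zeta(n+L)\le1/100$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Run the learner on the rounds before $T$. Count the mistakes of its classifier in rounds $T,\dots,T+L-1$, and answer $H_1$ if there are fewer than $L(p-(p-\eta)/4)$.

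Condition on the classifier. Under $H_0$ it errs independently in each round with probability at least $p$. On the cleaned trajectory, with probability $9/10$ over the classifier, it errs independently with probability at most $p-(p-\eta)/2$. Compare the count with a binomial variable having the corresponding parameter. By Chebyshev's inequality, the count falls on the wrong side of the threshold with probability at most $16p/(L(p-\eta)^2)\le1/100$. Passing from the cleaned trajectory to $H_1$ costs a further $1/100$. So the test is correct with probability at least $0.88$ under each hypothesis.
\end{proof}

\end{document}
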